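# Online Regret without Mixing Times: State Aggregation and Critical Times in Average Reward Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider undiscounted online learning in arbitrary finite Markov decision processes (MDPs), with no bound on mixing time, diameter or bias span. We introduce the *critical times* of an MDP and show that a very coarse state aggregation controls their number. If the $n$ states can be split into $k$ blocks within which the transition distributions overlap by a constant, there are at most $2k-1$ critical times. We give a learner, who is not told the blocks, whose regret after $T$ steps is at most $\delta T$ unless $T$ is within a polynomial factor of a critical time. Over her whole life she thus fails in only $O(k\log(n|A|/\delta))$ of the periods $[2^j,2^{j+1})$, where $A$ is the action set. This is optimal up to a constant factor, even for ergodic MDPs and learners who know the blocks.

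## 1 Introduction

Guarantees for average reward MDPs usually contain a parameter that measures how long the past can matter. The loss by state aggregation has been bounded in terms of a mixing time [1], the diameter [2], and minorization or contraction constants [3]. Regret bounds, with aggregation [2, 4] or without [5–7], depend on the diameter or the bias span. These parameters can be arbitrarily large on three states, and a regret bound says nothing until the number of steps exceeds them.

Our starting point is the work of Ortner [1], who shows that aggregating very similar states can be disastrous when the mixing time is large. He asks for online regret bounds that profit from aggregation and adapt its resolution to the MDP. Here we give such a bound that contains no mixing parameter at all.

No such bound can hold for every number of steps $T$, since a valuable transition may be just too rare to be found by time $T$. We therefore ask *for how many time scales* a learner has to fail. Suppose the states can be grouped into $k$ blocks within which the transition distributions have total variation distance at most $\frac12$. Our main result (Theorems 3 and 4) is that the minimax number of periods $[2^j,2^{j+1})$ in which the regret exceeds $\delta T$ is

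$$\Theta\big(k\log(n|A|/\delta)\big).$$

Regret is measured against an optimal policy that may start in the best state the learner visits after the first $\delta T$ steps. One learner attains the bound for all partitions at once, so no resolution has to be chosen. With singleton blocks, the upper bound applies to every finite MDP.

Comparing a learner with what is achievable from her own states is standard in the sample complexity of exploration [8] and in discounted regret [7, 9]. Those bounds require the learner's life to be much longer than the horizon of the comparison, while here the two are equal. Horizon-free bounds for episodic problems [10–12] likewise need many episodes. Hutter [13] admits growing horizons, but obtains asymptotic results. Our decomposition of an MDP is related to the theory of metastable Markov chains [14–16], which concerns uncontrolled chains and is mostly asymptotic in a small parameter.

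After the definitions in Sect. 2, we prove the decomposition in Sect. 3. Section 4 presents the learner and her regret bound. Section 5 contains the matching lower bound and shows that approximate bisimulation cannot replace our condition on the blocks. We close with some open problems.

## 2 Preliminaries

**Definition 1.** *An* MDP $\mathcal M=\langle S,A,p,r\rangle$ *has a set $S$ of $n$ states and a finite set $A$ of actions. Action $a$ in state $s$ yields a random reward in $[0,1]$ with mean $r_a(s)$ and leads to state $y$ with probability $p_a(s,y)$. The joint law of reward and next state depends only on $(s,a)$.*

We assume neither ergodicity nor communication. Policies may be randomized and depend on the history. A *stationary* policy is a map $S\to A$. Let $V_T(s)$ be the maximal expected reward in $T$ steps from $s$.

For a *horizon* $\sigma\ge1$ put $\gamma:=1-1/\sigma$. Let $v^\pi_\sigma(s)\in[0,1]$ be $1/\sigma$ times the expected $\gamma$-discounted reward of $\pi$, and let $v_\sigma:=\max_\pi v_\sigma^\pi$. Writing $P_af(s):=\sum_yp_a(s,y)f(y)$, the Bellman equation [17] gives

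$$r_a\le\sigma\,(v_\sigma-P_av_\sigma)+P_av_\sigma,$$

with equality for optimal actions. Hence for a trajectory $x_0=s,x_1,\dots$ and a stopping time $\tau$ of finite mean,

$$\mathbb E\,v_\sigma(x_\tau)\le v_\sigma(s)+\mathbb E\tau/\sigma\quad\text{under every policy,}\tag{1}$$

$$\mathbb E\,v_\sigma(x_\tau)\ge v_\sigma(s)-\mathbb E\tau/\sigma\quad\text{under an optimal stationary policy.}\tag{2}$$

Summing the Bellman inequality along a trajectory also gives

$$V_T(s)\le\sigma+\max_\pi\mathbb E\sum_{t=1}^Tv_\sigma(x_t).\tag{3}$$

A *learner* knows $S$ and $A$. She acts along a single trajectory $s_1,s_2,\dots$ without resets and collects rewards $r_1,r_2,\dots$

**Definition 2.** *Fix $\delta\in(0,1)$. The* regret *of a learner after $T$ steps is*

$$R_T:=\mathbb E\Big[\max_{\delta T\le t\le T}V_T(s_t)-\sum_{t=1}^Tr_t\Big].$$

*A time $T$ is* bad *if $R_T>\delta T$. A* period $[2^j,2^{j+1})$ *is* bad *if it contains a bad time.*

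In a weakly communicating MDP with optimal average reward $\rho^*$ and bias span $H$, one has $|V_T(s)-T\rho^*|\le H$ for all $s$. There $R_T$ differs from the usual expected regret by at most $H$. In general, early mistakes with lasting effects have to be forgiven. Otherwise two unknown actions, leading to almost absorbing states with rewards 0 and 1, would force linear regret for arbitrarily long.

**Definition 3.** *For $\alpha\in(0,1]$, a partition of $S$ into blocks is* $\alpha$-overlapping *if for all $s,s'$ in the same block and each $a\in A$ there is an $a'\in A$ with*

$$\sum_{y\in S}\min\{p_a(s,y),\,p_{a'}(s',y)\}\ge\alpha.$$

The sum equals $1-\frac12\|p_a(s,\cdot)-p_{a'}(s',\cdot)\|_1$. Consider the pseudometric

$$d_v(s,s')=\max_a\big\{c_r|r_a(s)-r_a(s')|+c_p\|p_a(s,\cdot)-p_a(s',\cdot)\|_1\big\}$$

of [1, 18]. Any partition into blocks of $d_v$-diameter at most $2c_p(1-\alpha)$ is $\alpha$-overlapping. Note that Definition 3 asks nothing of the rewards, and that the partition into singletons is 1-overlapping.

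## 3 The Time Scales of an MDP

Throughout this section, $\mathcal M$ has an $\alpha$-overlapping partition with $k$ blocks.

### 3.1 Sets That Are Easy to Reach

**Definition 4.** *Let $q_t(x,y)$ be the maximal probability of visiting $y$ within $\lfloor t\rfloor$ steps from $x$. For $Z\subseteq S$, let $D(Z)$ be the maximum over all initial states of the minimal expected time to reach $Z$. In both cases the initial state counts as visited. Put $D_b:=\min_{|Z|\le b}D(Z)$, so that $\infty=D_0\ge D_1\ge\dots\ge D_n=0$.*

If $D(Z)<\infty$, one stationary policy attains the minimal expected time from all states [17]. We refer to following it until $Z$ is reached as *homing*.

The next proof chooses $Z$ by means of a determinant. For Markov chains, random sets weighted by such determinants were used to a similar end in [19].

**Lemma 1.** $D_k\le 2n/\alpha$.

*Proof.* We may assume $k<n$. For $Z\subseteq S$ and stationary $\pi$, let $Q$ be the transition matrix of $\pi$ restricted to $S\setminus Z$. Put $F(Z,\pi):=\det(I-Q)\ge0$, with $F(S,\pi)=1$. If $F(Z,\pi)>0$, then $\pi$ reaches $Z$ almost surely from every state. In this case the Schur complement formula gives, for $z\in Z$,

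$$F(Z\setminus\{z\},\pi)=e_z\,F(Z,\pi),\tag{4}$$

where $e_z$ is the probability that the first return from $z$ to $Z$ is not at $z$.

Let $F_b$ be the maximum of $F(Z,\pi)$ over $|Z|=b$ and all $\pi$. We show by downward induction that $F_b\ge\frac\alpha2F_{b+1}>0$ for $k\le b<n$. Let $(Z,\pi)$ attain $F_{b+1}$. Two states $z,z'\in Z$ share a block. As $F(Z,\pi)$ does not depend on the actions in $Z$, we may choose $\pi(z)$ and $\pi(z')$ to have overlap at least $\alpha$. From any common successor, the first state reached in $Z$ differs from $z$ or from $z'$. Thus $e_z+e_{z'}\ge\alpha$, and (4) proves the claim.

Now let $(Z,\pi)$ attain $F_k$. From any state, the expected number of visits to $y\notin Z$ before reaching $Z$ is at most $(I-Q)^{-1}_{yy}$. By Cramer's rule this equals $F(Z\cup\{y\},\pi)/F_k\le2/\alpha$. Summing over $y$ finishes the proof. □

### 3.2 Critical Times and a Decomposition

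Fix $\varepsilon\in(0,\frac12]$ and put $\theta:=\alpha\varepsilon^3/(22n^3)$.

**Definition 5.** *A state $x$ is* $t$-safe *if $\sum_yp_a(x,y)\,q_t(y,x)\ge1-\theta$ for all $a\in A$. The graph $G_t$ has the blocks as vertices. Two blocks are adjacent if they contain $t$-safe states $x$ and $x'$, respectively, with $q_t(x,x')\ge1-\theta$ and $q_t(x',x)\ge1-\theta$.*

*The* critical times *are* (i) *the number $2n/\alpha$,* (ii) *the finite numbers among $D_1,\dots,D_{k-1}$, and* (iii) *the integers $t\ge1$ for which $G_t$ has fewer components than $G_{t-1}$.*

The graph $G_t$ only gains edges as $t$ grows, so there are at most $2k-1$ critical times. They do not depend on the rewards.

Away from the critical times, the MDP has regions of which one is always easy to reach and which are hard to leave. Within each region, planning with a short horizon is as good as planning for $T$ steps.

**Theorem 1.** *Let $L\ge1$ and $K:=\lceil16L/\theta^2\rceil$. Let $T$ be a positive integer such that $[T/K,\,TK]$ contains no critical time. Then there are a set $Z\subseteq S$ and sets $U(z)\subseteq S$ for $z\in Z$ such that:*

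*(i) $D(Z)\le T/K$.*

*(ii) Starting in $z$, every policy stays in $U(z)$ for $T$ steps with probability at least $1-\varepsilon$.*

*(iii) For all $x,y\in U(z)$ and all $\sigma\in[T/L,\,\varepsilon T]$,*

$$V_T(x)/T\le v_\sigma(y)+6\varepsilon.$$

We first construct the sets and prove two lemmas about them. Put $T_0:=T/K$. Since $TK\ge2n/\alpha$, the assumption on $T$ and Lemma 1 give $T_0>2n/\alpha\ge D_k$. Let $b\le k$ be the smallest index with $D_b<T_0$. Then $D_{b-1}>TK$. Choose $Z$ attaining $D_b$, so that (i) holds.

Fix $z\in Z$, and for $i=0,1,2,3$ put

$$U_i:=\{x\in S:\ q_{iT}(z,x)\ge(\varepsilon/n)^i\}.$$

Then $\{z\}=U_0\subseteq U_1\subseteq U_2\subseteq U_3$. For $x\in U_i$ and $y\notin U_{i+1}$, the inequality $q_{iT}(z,x)\,q_T(x,y)\le q_{(i+1)T}(z,y)$ gives $q_T(x,y)<\varepsilon/n$. Hence, for $i\le2$ and every policy started in $U_i$,

$$\Pr(\text{leaving }U_{i+1}\text{ within }T\text{ steps})\le\varepsilon.\tag{5}$$

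In particular (ii) holds for $U(z):=U_1$. Finally, put $m:=2T_0/\theta$.

**Lemma 2.** *The state $z$ is $m$-safe. For each $x\in U_3$, homing from $x$ ends in $z$ with probability at least $1-\theta$, and the blocks of $x$ and $z$ lie in the same component of $G_m$.*

*Proof.* By an *excursion* we mean starting in $z$, following some policy up to a stopping time of at most $4T$ steps, and then homing. Suppose an excursion ends in $Z\setminus\{z\}$ with probability $q>0$. From any state we can home and then repeat this excursion until $Z\setminus\{z\}$ is reached. By Wald's identity,

$$TK<D_{b-1}\le T_0+(4T+T_0)/q\le5T/q.$$

Thus

$$\text{every excursion ends in }Z\setminus\{z\}\text{ with probability at most }5/K.\tag{6}$$

After one action in $z$, homing therefore misses $z$ with probability at most $5/K\le\theta/2$. By Markov's inequality, it takes more than $m$ steps with probability at most $\theta/2$. So $z$ is $m$-safe.

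Let $x\in U_3$. Some policy reaches $x$ from $z$ within $3T$ steps with probability at least $(\varepsilon/n)^3\ge\theta$. Call a run of this policy, stopped at $x$ or after $3T$ steps, an *attempt*. By (6), homing from $x$ misses $z$ with probability at most $5/(K\theta)\le\theta$. The same holds if one arbitrary action is taken in $x$ before homing.

To get from $z$ to $x$, repeat attempts, home after each failure, and give up if homing misses $z$. The expected number of attempts is at most $1/\theta$. So we give up with probability at most $5/(K\theta)$, and the expected duration is at most $(3T+T_0)/\theta$.

Now take any action in $x$, home, and go from $z$ to $x$ in this way. We fail by missing $z$ with probability at most $10/(K\theta)$. The expected duration after the first action is at most $4T/\theta$, so it exceeds $TK$ with probability at most $4/(K\theta)$. As $14/(K\theta)\le\theta$, the state $x$ is $TK$-safe. The two halves of this route show in the same way that $q_{TK}(x,z)\ge1-\theta$ and $q_{TK}(z,x)\ge1-\theta$.

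Since $z\in U_3$ is $TK$-safe as well, the blocks of $x$ and $z$ are equal or adjacent in $G_{TK}$. No components merge at times in $[T_0,TK]$, and $m\ge T_0$. So the two blocks are connected in $G_m$. □

**Lemma 3.** *Let $\sigma\in[T/L,\,T]$. Then $v_\sigma(x)\le v_\sigma(z)+3\varepsilon$ for all $x\in U_2$.*

*Proof.* Write $f:=v_\sigma$. The choice of $K$ gives $1/\sigma\le m/\sigma\le\theta$. By (1), $q_m(x,y)f(y)\le f(x)+\theta$ for any two states, so that

$$f(y)-f(x)\le1-q_m(x,y)+\theta.\tag{7}$$

Let $x$ be $m$-safe and $a\in A$. Using (7) with $x$ and $y$ exchanged gives $\sum_yp_a(x,y)(f(x)-f(y))^+\le2\theta$. Together with $P_af(x)-f(x)\le\theta$, this yields

$$\sum_yp_a(x,y)\,|f(y)-f(x)|\le5\theta.\tag{8}$$

If $x,x'$ are $m$-safe states in the same block, sum the triangle inequality over their common successors, weighted as in Definition 3. By (8) this gives $\alpha|f(x)-f(x')|\le10\theta$. If $x,x'$ define an edge of $G_m$, then $|f(x)-f(x')|\le2\theta$ by (7).

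Now let $x\in U_3$. By Lemma 2, we can follow a path in $G_m$ from the block of $z$ to the block of $x$. This leads to an $m$-safe state $\bar x$ in the block of $x$ with

$$f(\bar x)\le f(z)+12k\theta/\alpha.$$

Call a state $y$ *low* if $f(y)\le f(z)+\varepsilon$. By (8) and Markov's inequality, any action in $\bar x$ leads to a state with $f(y)>f(\bar x)+10\theta/\alpha$ with probability at most $\alpha/2$. All other successors are low, because $22k\theta/\alpha\le\varepsilon$. By overlap, every action in $x$ therefore leads to a low state with probability at least $\alpha/2$.

Finally, let $x\in U_2$. Follow an optimal stationary policy for $\sigma$ from $x$, and stop when the state is low, when it is outside $U_3$, or after $T$ steps. This stopping time $\tau$ has mean at most $2/\alpha$. By (5) and Markov's inequality, $x_\tau$ fails to be low with probability at most $\varepsilon+2/(\alpha T)$. Hence by (2),

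$$f(x)\le f(z)+2\varepsilon+\frac{2}{\alpha T}+\frac{2}{\alpha\sigma}\le f(z)+2\varepsilon+\frac{4\theta}{\alpha}\le f(z)+3\varepsilon.\qquad\square$$

*Proof of Theorem 1.* Only (iii) remains. For $x\in U_1$, inequalities (3) and (5) and Lemma 3 give

$$V_T(x)\le\sigma+T\big(v_\sigma(z)+4\varepsilon\big)\le T\big(v_\sigma(z)+5\varepsilon\big).$$

For $y\in U_1$, apply (1) to homing from $y$. By Lemma 2,

$$v_\sigma(y)\ge v_\sigma(z)-\theta-T_0/\sigma\ge v_\sigma(z)-\varepsilon.\qquad\square$$

## 4 Online Learning

### 4.1 Learning with a Fixed Horizon

We need a subroutine that learns to earn $v_\sigma$ in a time exactly linear in $\sigma$. Even a factor $\log\sigma$ would make the number of bad periods depend on the transition probabilities. The subroutine combines the explore-or-exploit argument of Kearns and Singh [20] with two ideas from horizon-free learning [10, 11]. These are to estimate probabilities to relative accuracy, and to explore with policies that visit one state-action pair as often as possible.

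Put

$$\nu:=\lceil288\,n^4|A|/\varepsilon^3\rceil,\qquad\Lambda:=4n^3|A|^2\nu/\varepsilon.$$

After each step the learner draws a bit whose mean is the reward just observed. The *outcome* of the step consists of the next state and this bit. An outcome becomes *known* for $(s,a)$ when it has occurred there $\nu$ times. If this happens at the $N$-th use of $(s,a)$, it receives the *weight* $\nu/N$.

In the *empirical MDP*, the pair $(s,a)$ produces its known outcomes with probabilities proportional to their weights, and the bit is the reward. If no outcome is known, it produces $(s,0)$.

For each pair $(s,a)$, let $\pi_{s,a}$ be a stationary policy that plays $a$ in $s$ and maximizes $\mathbb E\gamma^{\tau_s}$ from all states of the empirical MDP. Here $\tau_s\ge0$ is the time of the first visit to $s$.

**Subroutine $\mathcal B(\sigma)$.** Begin a *trial* before the first step. Before each later step, begin a new trial independently with probability $1/\sigma$. At the beginning of a trial, choose the stationary policy to be used throughout it:

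- With probability $1-\varepsilon$, choose an optimal policy of the empirical MDP for horizon $\sigma$.
- Otherwise, choose $\pi_{s,a}$ for a uniformly random pair $(s,a)$.

**Proposition 1.** *Run $\mathcal B(\sigma)$ for $\ell$ steps from any state of any MDP. Let $x_0,\dots,x_{\ell-1}$ be the states and $r_0,\dots,r_{\ell-1}$ the rewards. Then:*

*(i) $\mathbb E\sum_{t<\ell}\big(v_\sigma(x_t)-r_t\big)\le3\varepsilon\ell+3\Lambda\sigma$.*

*(ii) If $D(Z)\le\sigma/2$, then $Z$ is visited with probability at least $1-\varepsilon-2\Lambda\sigma/\ell$.*

The proof uses the following classical fact. It holds because an absorption probability is a quotient of two sums of products of $n$ transition probabilities. See also [21].

**Theorem 2 (Freidlin and Wentzell [14, Ch. 6, §3]).** *Consider two absorbing Markov chains with the same $n$ transient states and the same absorbing states. If corresponding transition probabilities agree within a factor $c\ge1$, then corresponding absorption probabilities agree within a factor $c^{2n}$.*

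*Proof of Proposition 1.* For the analysis, let the subroutine run forever. Put $\xi:=\varepsilon/(12n)$. The successive outcomes at each pair may be drawn in advance as an i.i.d. sequence. For an outcome of probability $p>0$, the index $N$ of its $\nu$-th occurrence has mean $\nu/p$ and variance at most $\nu/p^2$. Call the weights *accurate* if $|Np/\nu-1|\le\xi$ for all outcomes known so far. By Chebyshev's inequality and a union bound over $2n^2|A|$ outcomes, the weights are accurate at all times with probability at least $1-\varepsilon$.

Call a step a *surprise* if its outcome was not yet known. There are at most $2n^2|A|\nu$ surprises in total. Consider the beginning of a trial in state $x$, and condition on the past. Let $u$ be the maximum, over stationary policies, of the probability that the trial contains a surprise.

Let $\mathcal M^\circ$ be defined like the empirical MDP, but with the true probabilities of the known outcomes as weights. In $\mathcal M^\circ$, *mark* each use of $(s,a)$ independently with probability $\zeta_{s,a}$, the true probability of an unknown outcome at $(s,a)$. Trials in $\mathcal M$ and $\mathcal M^\circ$ can be coupled so that they agree until the first marked step, which is the first surprise.

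Assume that the weights are accurate. Then the outcome probabilities of $\mathcal M^\circ$ and of the empirical MDP agree within a factor $(1+\xi)/(1-\xi)\le e^{3\xi}$. By Theorem 2, absorption probabilities in the two agree within a factor $e^{6n\xi}=e^{\varepsilon/2}$. We use this twice.

First, $v^\pi_\sigma(x)$ is the probability that the last bit of a trial is 1. For stationary $\pi$ this is an absorption probability. It changes by at most $u$ from $\mathcal M$ to $\mathcal M^\circ$, and by at most $\varepsilon/2$ from there to the empirical MDP. So the empirically optimal policy loses at most $2u+\varepsilon$, and the policy $\pi$ chosen for the trial satisfies

$$\mathbb E\big[v_\sigma(x)-v^\pi_\sigma(x)\big]\le2\varepsilon+2u.\tag{9}$$

Second, let $g^\pi_{s,a}$ be the probability that a trial in $\mathcal M^\circ$ under stationary $\pi$ contains a marked use of $(s,a)$. This is also an absorption probability. Its counterpart in the empirical MDP, with the same marking probability, is zero if $\pi(s)\ne a$. Otherwise it equals

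$$\frac{h(x)\,\zeta_{s,a}}{1-(1-\zeta_{s,a})\,\gamma\sum_y\widehat p_a(s,y)\,h(y)},$$

where $\widehat p$ denotes the empirical transition probabilities and $h(y)$ is the empirical value of $\mathbb E\gamma^{\tau_s}$ from $y$. This expression is maximized by $\pi_{s,a}$, whatever $\zeta_{s,a}$ is. Hence $g^\pi_{s,a}\le e^\varepsilon g^{\pi_{s,a}}_{s,a}$, and a union bound gives

$$u\le2\sum_{s,a}\Pr(\text{a trial under }\pi_{s,a}\text{ contains a surprise}).$$

The actual trial thus contains a surprise with probability at least $\varepsilon u/(2n|A|)$. Summing over all trials that begin with accurate weights,

$$\mathbb E\sum u\le\frac{2n|A|}{\varepsilon}\cdot2n^2|A|\nu=\Lambda.\tag{10}$$

Let $X$ be the set of times $t<\ell$ at which a trial begins, and let $\pi_t$ be the policy chosen then. Given the past and $x_t$, a trial begins at $t$ with probability at least $1/\sigma$. Thus

$$\mathbb E\sum_{t<\ell}v_\sigma(x_t)\le\sigma\,\mathbb E\sum_{t\in X}v_\sigma(x_t).$$

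A complete trial has expected reward $\sigma v^{\pi_t}_\sigma(x_t)$, and the last one overruns the $\ell$ steps by less than $\sigma$ steps on average. Thus

$$\mathbb E\sum_{t<\ell}r_t\ge\sigma\,\mathbb E\sum_{t\in X}v^{\pi_t}_\sigma(x_t)-\sigma.$$

We have $\mathbb E|X|\le1+\ell/\sigma$, and on average at most $\varepsilon\ell/\sigma$ of these trials begin with inaccurate weights. By (9) and (10), the left side of (i) is at most

$$\sigma+2\varepsilon(\sigma+\ell)+\varepsilon\ell+2\Lambda\sigma\le3\varepsilon\ell+3\Lambda\sigma.$$

Concerning (ii), no outcome leading to $Z$ is known before $Z$ has been visited. Homing reaches $Z$ within one trial with probability at least $1-D(Z)/\sigma\ge\frac12$. So $u\ge\frac12$ for each trial that begins before the first visit. If $Z$ is missed with probability $q$, then (10) gives $\frac12\cdot\frac\ell\sigma(q-\varepsilon)\le\Lambda$. □

### 4.2 An Upper Bound on the Regret

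**The learner.** Given $\delta$, put $\varepsilon:=\delta/21$. At the beginning of each period $[2^j,2^{j+1})$, forget all observations. Then run $\mathcal B(\sigma_j)$ with $\sigma_j:=\max\{1,\varepsilon2^j/\Lambda\}$ until the period ends.

**Theorem 3.** *Let $\mathcal M$ be any MDP that has an $\alpha$-overlapping partition with $k$ blocks. There is a $K=O\big(n^{13}|A|^3\alpha^{-2}\delta^{-12}\big)$ such that the learner achieves*

$$R_T\le\delta T$$

*for every $T$ outside at most $2k-1$ intervals of the form $[\tau/K,\,\tau K]$.*

*Proof.* Apply Theorem 1 with $L:=2\Lambda/\varepsilon^2$, which gives $K$ as stated. Let $T$ lie outside the intervals $[\tau/K,\tau K]$ around the critical times $\tau$. In particular $T>K\ge2L$.

Choose $i$ with $\varepsilon T\le2^i<2\varepsilon T$. For $i-1\le j\le\log_2T$ we then have

$$\sigma_j=\varepsilon2^j/\Lambda\in[T/L,\,\varepsilon T].$$

Since $D(Z)\le T/K\le\sigma_{i-1}/2$, Proposition 1 (ii) applies to period $i-1$. So the learner visits $Z$ before time $2^i$ with probability at least $1-3\varepsilon$. Let $z$ be the first state of $Z$ she visits. By Theorem 1 (ii), with probability at least $1-4\varepsilon$ all states $s_t$ with $2^i\le t\le T$ lie in $U(z)$.

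Put $W:=\max_{\delta T\le t\le T}V_T(s_t)/T\le1$, and note that $\delta T>2^i$. For $t\in[2^i,T]$ in period $j$, Theorem 1 (iii) gives

$$\mathbb EW\le\mathbb E\,v_{\sigma_j}(s_t)+10\varepsilon.$$

By Proposition 1 (i), the first $\ell$ steps of period $j$ contribute at most $3\varepsilon\ell+3\varepsilon2^j$ to $\mathbb E\sum_t(v_{\sigma_j}(s_t)-r_t)$. Over all $t\in[2^i,T]$ this adds up to at most $9\varepsilon T$. The steps before $2^i$ cost at most $2\varepsilon T$. Altogether,

$$R_T\le(10+9+2)\,\varepsilon T=\delta T.\qquad\square$$

**Corollary 1.** *Under the assumptions of Theorem 3:*

*(i) The total number of bad periods is $O\big(k\log\frac{2n|A|}{\alpha\delta}\big)$.*

*(ii) If $T$ is drawn from $\{1,\dots,T_{\max}\}$ with probability proportional to $1/T$, where $T_{\max}\ge2$, then*

$$\mathbb E\,\frac{R_T}{T}\le\delta+O\bigg(\frac{k\log\frac{2n|A|}{\alpha\delta}}{\log T_{\max}}\bigg).$$

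*Proof.* Each exceptional interval meets at most $2\log_2K+2$ periods, and the sum of $1/T$ over it is at most $1+2\ln K$. Further, $R_T\le T$ for all $T$. □

All constants are absolute. As the learner does not use the partition, the bounds hold for the best choice of $k$ and $\alpha$.

She also profits from exact structure that is hidden from her. In a *generalized block MDP* [1, 22], states in the same block have, after relabelling actions, the same mean rewards and the same probabilities of entering each block. The blocks are then the states of an aggregated MDP $\widehat{\mathcal M}$.

**Corollary 2.** *Theorem 3 and Corollary 1 hold for every generalized block MDP $\mathcal M$ for which $\widehat{\mathcal M}$ has an $\alpha$-overlapping partition with $k$ blocks. In particular, they hold with $\alpha=1$ and $k$ the number of states of $\widehat{\mathcal M}$.*

*Proof.* The functions $V_T$ and $v_\sigma$ obey the same Bellman recursions in $\mathcal M$ and $\widehat{\mathcal M}$. So do the maximal probability and the minimal expected time of reaching a union of blocks. Hence the sets given by Theorem 1 for $\widehat{\mathcal M}$, read as unions of blocks, have properties (i)–(iii) in $\mathcal M$. The proof of Theorem 3 uses nothing else about the partition. □

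## 5 Dependence on the Number of Blocks

### 5.1 Why Bad Periods Cannot Be Avoided

We now show that Corollary 1 (i) is sharp. As in the lower bound of [5], a useful transition is hidden in a tree. Here one tree is used repeatedly, each time on a new time scale.

**Theorem 4.** *Let $3\le k\le n/4$, $|A|\ge3$, $\delta\le\frac14$ and $\beta\in(0,\frac12]$. There is a partition of $n$ states into at most $k$ blocks such that, for every learner, some ergodic MDP has the following properties:*

*(i) For $s,s'$ in the same block and all $a$, $r_a(s)=r_a(s')$ and $\|p_a(s,\cdot)-p_a(s',\cdot)\|_1\le2\beta$.*

*(ii) The number of bad periods is at least*

$$\Big\lfloor\frac{k-1}{2}\Big\rfloor\,\log_2\frac{\sqrt{n|A|}}{48000\,\delta}.$$

*Proof.* Put $I:=\lfloor(k-1)/2\rfloor$. Take singleton blocks $\{y_i^+\}$ and $\{y_i^-\}$ for $1\le i\le I$. The remaining states, at least $3n/4$ of them, form one block $B$.

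Inside $B$ fix a complete $(|A|-1)$-ary tree of maximal depth $h\ge0$. Its root is the initial state. All rewards are deterministic, and the actions work as follows.

- In $B$, one action gives reward $\frac12$ and leads to the root.
- The other actions in $B$, called *probes*, give reward 0. In an inner node, a probe leads to the corresponding child with probability $\beta$, and otherwise to the root. In all other states of $B$ it leads to the root.
- In $y_i^+$ all actions give reward 1. They lead to $y_i^-$ with probability $\lambda_i$ and otherwise stay.
- In $y_i^-$ all actions give reward 0. They lead to the root with probability $\lambda_i$ and otherwise stay.

With all $\lambda_i=\beta$, this defines $\mathcal M_0$. The number of leaf-probe pairs is $N:=(|A|-1)^{h+1}$. Maximality of $h$ gives $2N>|B|$. So $N>3n/8\ge3I$, and together with $N\ge|A|-1$ we get $N\ge\sqrt{n|A|}/2$.

We obtain $\mathcal M_i$ from $\mathcal M_{i-1}$ by choosing a leaf-probe pair not chosen before, diverting a probability $\eta\le\beta$ of its transition from the root to $y_i^+$, and choosing $\lambda_i\le\beta$. All these MDPs satisfy (i). We may assume that the logarithm in (ii) is positive.

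Suppose $\mathcal M_{i-1}$ has been constructed. Put $\varphi(y_l^-):=-1/(2\lambda_l)$ for all $l$, and $\varphi:=0$ elsewhere. Then $r_a+P_a\varphi-\varphi$ equals 0 for probes and $\frac12$ for all other state-action pairs. Let $H:=\max|\varphi|$, and let $X_T$ be the expected number of probes in $T$ steps. The expected reward of any policy in $\mathcal M_{i-1}$ is within $H$ of $(T-X_T)/2$. Hence $V_T\ge T/2-H$ in all states, and the learner has $R_T\ge X_T/2-2H$.

If she has infinitely many bad times in $\mathcal M_{i-1}$, we stop the construction. Otherwise $X_T\le3\delta T$ for all large $T$. Let $T_1$ be a large power of two. Each descent in the tree succeeds with probability $\beta$, so the expected number of probes in leaves up to time $T_1$ is at most $3\delta T_1\beta^h$. At least $N/2$ pairs have not been chosen before, and one of them is used at most $6\delta T_1\beta^h/N$ times on average. Choose this pair and put

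$$\eta:=\frac{N}{120\,\delta T_1\beta^h},\qquad\lambda_i:=\frac1{100\,T_1},\qquad\tau:=\frac{2}{\beta^h\eta}=\frac{240\,\delta T_1}{N}.$$

The learner's runs in $\mathcal M_{i-1}$ and $\mathcal M_i$ can be coupled so that they agree up to time $T_1$ with probability at least $0.95$.

Let $T\in[100\tau,\,T_1]$. A policy that knows the chosen pair tries repeatedly to walk from the root to $y_i^+$. Each try takes at most 2 steps on average and succeeds with probability $\beta^h\eta$, so the expected time needed is at most $\tau$. For large $T_1$, the root can be reached in expected time at most $\tau$ from every state the learner can visit in $\mathcal M_{i-1}$. For these states we therefore have, in $\mathcal M_i$,

$$V_T\ge(T-2\tau)(1-T\lambda_i)\ge0.97\,T.$$

By the coupling, $\mathbb EV_T(s_T)\ge0.92\,T$ in $\mathcal M_i$. The learner's expected reward there is at most $T/2+H+0.05\,T\le0.6\,T$ for large $T_1$. Hence

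$$R_T\ge0.3\,T>\delta T\quad\text{for all }T\in\big[24000\,\delta T_1/N,\ T_1\big].\tag{11}$$

This gives at least $\log_2\big(N/(24000\,\delta)\big)$ bad periods.

For fixed $T$, the regret $R_T$ is continuous in the transition probabilities, and for $\eta=0$ it does not depend on $\lambda_i$. So for large $T_1$ the finitely many bad times from earlier stages remain bad, the new bad periods come after them, and $\eta,\lambda_i\le\beta$.

After $I$ stages, or when the construction stops, we have the number of bad periods claimed in (ii). Finally, mix every transition distribution with the uniform distribution on $S$, using a weight so small that these periods remain bad. The resulting MDP is ergodic and still satisfies (i). □

For $\delta$ below an absolute constant, the bound in (ii) is $\Omega(k\log(n|A|/\delta))$. In the range of Theorem 4, the minimax number of bad periods over MDPs with a $\frac12$-overlapping partition into at most $k$ blocks is therefore $\Theta(k\log(n|A|/\delta))$. Over all MDPs with $n\ge12$ states it is $\Theta(n\log(n|A|/\delta))$.

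The partition in Theorem 4 is fixed in advance, and its blocks have arbitrarily small $d_v$-diameter. So even a learner who is given a very accurate aggregation gains at most a constant factor in the worst case.

### 5.2 Other Partitions and Other Learners

One might hope to extend Corollary 2 to the $\varepsilon$-adequate partitions of [1], in which rewards and block-to-block transition probabilities agree only approximately. This is impossible.

**Corollary 3.** *Let $n\ge12$, $|A|\ge3$, $\beta\in(0,\frac12]$, and let $\delta$ be below an absolute constant. Every learner has $\Omega(n\log(n|A|/\delta))$ bad periods on some ergodic MDP with three blocks, within which rewards agree and the probabilities of entering each block differ by at most $\beta$.*

*Proof.* Use the construction of Theorem 4 with $k=\lfloor n/4\rfloor$, and take the blocks $B$, $\{y_1^+,\dots,y_I^+\}$ and $\{y_1^-,\dots,y_I^-\}$. Before the final perturbation, each block is left with probability at most $\beta$ per step. The perturbation does not increase differences between transition probabilities. □

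The construction also shows that algorithms with sublinear regret cannot replace our learner. Suppose a learner has regret $o(T)$ in the weakly communicating MDP $\mathcal M_0$. Then the first stage works with an arbitrarily small number in place of $\delta$ in the bound on $X_T$. By (11), her regret is at least $0.3\,T$ on intervals of arbitrarily large relative width, in suitable MDPs of the same size. A uniform bound on the number of bad periods thus requires exploration at a rate that does not tend to zero. Related costs of not knowing the diameter or the bias span appear in [7, 23].

## 6 Narrower Windows and Other Open Problems

**Width of the Windows.** The upper and lower bounds on the relative width of the exceptional intervals are both polynomial in $n$, $|A|$ and $1/\delta$, but their exponents are far apart. This costs only a constant factor in the number of bad periods. It does mean that Theorem 3 adds to the known bounds only when the time scales of the MDP are widely separated. The optimal width is open.

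**Infinite State Spaces.** By Theorem 4, an aggregation with respect to $d_v$ at a fixed resolution cannot remove the term $\log n$. It is natural to ask whether a pseudometric that controls ratios of transition probabilities allows one to replace $n$ by a covering number, if the learner is given the pseudometric.

**Avoiding Traps.** Our learner explores everything she can reach, and Definition 2 forgives the lasting effects of her early steps. Known similarity between states could reveal that an action is dangerous before it is tried in a new state. We do not know under which conditions this permits a comparison with $V_T(s_1)$.
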